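# Damped Tit-for-Tat: Nearly Truthful and Approximately Coalition-Stable Fog Computing with Factors Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Selfish devices in a fog network can misreport what their tasks need, and groups of them can leave and serve one another. This paper bounds both gains at once, without money and by factors that do not depend on the number of devices. Spare capacities are assumed to be divisible, publicly known and free to lend. Each device has a private list of offloading routes, each using at most $H$ resources, and a concave utility of its weighted throughput. The proposed mechanism credits a device with only a small fraction of the market value of its resources. For any $\varepsilon\in(0,1]$ and any topology, no misreport of routes multiplies a device's utility by more than $e^{\varepsilon}$. Under truthful reports, no coalition of any size can multiply the utilities of all its members by more than $O(\varepsilon^{-3}\log 2H)$. Ordinary tit-for-tat among $N$ devices can force the latter factor up to $\sqrt{N-1}$. The allocation is computed in polylogarithmically many rounds of messages along the routes, so signaling delays affect only the running time. For bounded workloads, a second mechanism is exactly truthful, with a stability factor logarithmic in $N$.

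**Index Terms**—Fog computing, selfish devices, tit-for-tat, core, mechanism design without money, out-of-date information

## I. INTRODUCTION

A device that offloads a task over several hops depends on relays and processors that belong to others. Their owners have their own tasks, and usually no payments change hands. Cooperation lasts only if two temptations are weak. A device should gain little by misdescribing its needs, and a group should gain little by withdrawing its resources and sharing them internally. Multi-hop offloading makes both requirements harder, because the resources on a route are useful only together.

The standard remedy is a tit-for-tat constraint, under which a device receives no more help than it gives [2], [3]. Lyu *et al.* [1] extended this approach to multi-hop networks and proved that Lyapunov optimization remains asymptotically optimal when the accounts are out of date. These results optimize subject to the constraint and take the devices' inputs as given. They do not bound either temptation.

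Outcomes that no group wishes to leave form the *core*. The core is nonempty under general conditions [4], including for multi-hop flow games [5], where algorithms without side payments are known for special topologies [6]. In one-hop exchange, market equilibria provide such outcomes efficiently [7], [8]. Equilibria also remain tractable under mild complementarity [9]. With perfect complements they are PPAD-hard to find [10], as are core points of general balanced games [11].

Truthfulness meets separate obstacles. In classical exchange economies it is incompatible with efficiency and voluntary participation [12], and under further axioms it forces trade in fixed proportions [13]. Top trading cycles is truthful and stable when each agent wants one item [14]. The gain from manipulating a competitive market vanishes in large regular economies [15], but is unbounded in general [16]. Constant-factor guarantees are known when entitlements are fixed in advance [17], [18]. In a fog network, however, a device's entitlement depends on the demand for its resources, and hence on all the reports. To our knowledge, no earlier mechanism for the model below combines a bounded gain from lying with a stability factor independent of $N$.

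The contributions, all for the model of Section II, are as follows.

- *Damped tit-for-tat* limits the gain from misreporting to a factor $e^{\varepsilon}$ and the gain from secession to a factor $O(\varepsilon^{-3}\log 2H)$. No largeness, regularity or topological assumption is needed. Joint misreports by up to $g$ devices are covered at the cost of a further factor $g$ in stability.
- A distributed algorithm attains these guarantees in polylogarithmically many rounds, with no network-wide broadcast. Old prices remain usable after a limited number of devices change their needs.
- If no device can use more than $d$ resources' worth of capacity, a serial form of tit-for-tat is exactly truthful and has stability factor $1+d(1+\ln N)$.

Several ingredients are borrowed. Damping is familiar from reputation systems [19], and our route costs are standard constant-elasticity cost functions. The exponential discount is a posted-price form of the partial allocation of [17], and it induces the Gale demand studied in [18]. The distributed updates are of the proportional-response type [7], [20].

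Section II gives the model. Section III presents and analyzes the mechanism. Section IV treats out-of-date knowledge, Section V treats exact truthfulness, and Section VI concludes.

## II. SYSTEM MODEL

There are $N$ devices and a set $\mathcal R$ of $M$ resources, such as processors and directed links. Device $i$ owns a nonempty set $\mathcal R_i$, and these sets partition $\mathcal R$. We work with time averages and normalize the mean spare capacity of each resource to one. A *bundle* $z\in[0,1]^{\mathcal R}$ is a vector of capacity shares. An allocation $(z_i)$ is *feasible* if $\sum_i z_i\le 1$ in every coordinate.

A *route* of device $i$ is a nonzero vector $a\in\mathbb R_+^{\mathcal R}$ with at most $H$ positive entries. It lists the shares needed to produce one unit of benefit per slot by forwarding tasks, processing them and returning the results. A round trip to a processor $h$ hops away uses at most $2h+1$ resources. The entries reflect private quantities, such as cycles per bit, result sizes and the suitability of each processor.

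Device $i$ has a private, nonempty list $\mathcal A_i$ of at most $K$ routes. Its weighted throughput and its utility are

$$u_i(z)=\max\Big\{\sum_{a\in\mathcal A_i}x_a:\ x\ge0,\ \sum_{a\in\mathcal A_i}x_a\,a\le z\Big\},\qquad U_i(z)=f_i(u_i(z)).$$

The private function $f_i$ is concave and nondecreasing, with $f_i(0)=0$. For example, it may saturate when all arriving tasks are served. Note that $u_i(tz)=t\,u_i(z)$ for $t\ge0$, and $f_i(tu)\le t f_i(u)$ for $t\ge1$. A multiplicative bound on a throughput gain therefore gives the same bound on the utility gain.

Two assumptions apply throughout. First, lending spare capacity does not reduce the owner's utility. This differs from [1], where help is charged in energy. Second, capacities are public and the mechanism is executed as specified. The strategic choices are which list to report and whether to secede. Understating one's capacity is not covered.

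## III. DAMPED TIT-FOR-TAT FOR SELFISH DEVICES

### A. Problem Statement

A mechanism maps reported lists to a feasible allocation.

**Definition 1.** An allocation $(z_i)$ is *$\alpha$-stable* if no nonempty set $S$ of devices can divide its own resources into bundles $(v_i)_{i\in S}$ with $U_i(v_i)>\alpha U_i(z_i)$ for all $i\in S$.

**Definition 2.** A mechanism is *$(\varepsilon,g)$-truthful* if the following holds for every nonempty set $S$ of at most $g$ devices and all reports of the others. Under any joint misreport by $S$, some member of $S$ obtains at most $e^{\varepsilon}$ times the utility it obtains when all of $S$ report truthfully.

For $g=1$, Definition 2 says that truth-telling is a dominant strategy up to the factor $e^\varepsilon$. Giving every device a share $1/N$ of everything is exactly truthful, but guarantees only $N$-stability. Ordinary tit-for-tat also loses a polynomial factor, whatever objective is optimized under it.

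**Proposition 1.** *Let $N=n^2+1$. There is a network with $H=1$ in which no allocation is $\alpha$-stable for any $\alpha<n$, if each device must lend a total share at least as large as it receives.*

*Proof.* Take a hub and $n^2$ leaves, with one resource each. The hub's utility is its total share of the leaves' resources, and a leaf's utility is its share of the hub's resource. The hub lends at most 1, so its utility is at most 1. The $n$ poorest leaves have total utility at most $1/n$. By seceding with them, the hub obtains $n$, and each of them can be given more than $\alpha$ times its present share. ∎

Scarce resources must therefore earn more than abundant ones. Full market prices would achieve this, but they can be manipulated [16]. Our mechanism pays a small fraction of the market price.

### B. Operations of the Mechanism

Fix $\varepsilon\in(0,1]$ and an integer $g\ge1$. Set

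$$\sigma=\frac{\varepsilon}{10\ln 2H},\quad \theta=1-\sigma,\quad \beta=\frac{8\ln 2K}{\varepsilon},\quad \gamma=\frac{\varepsilon^2\sigma}{100g},\quad \delta_0=\frac{\varepsilon\gamma}{8M}.$$

Then $\theta>0.85$, and

$$(2H)^{\sigma/\theta}\le e^{\varepsilon/8},\qquad K^{1/\beta}\le e^{\varepsilon/8},\qquad 4\sigma\theta-2\gamma\ge3\sigma.\tag{1}$$

*1) Gates:* For each device $i$ and resource $r$, introduce a virtual item $(i,r)$, called a gate. Extend each route $a$ reported by $i$ by setting $a_{(i,r)}=a_r/\gamma$, with zeros on the gates of other devices. An extended route has at most $2H$ positive entries. Gates will keep every device's share of every resource at most $\gamma$.

The index $k$ ranges over all items, meaning resources and gates. Each item has a price $q_k>0$ and a reserve bid $\delta_k$, equal to 1 for a resource and $\delta_0$ for a gate. Prices and bids are only accounting units. For a bundle $z$, write $\langle q,z\rangle=\sum_{r\in\mathcal R}q_rz_r$.

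*2) Bids:* For a route $a$ reported by $i$, define

$$c_a=\Big(\sum_k(a_kq_k)^\theta\Big)^{1/\theta},\qquad s_{ak}=\Big(\frac{a_kq_k}{c_a}\Big)^\theta,$$

$$c_i=\Big(\sum_{a}c_a^{-\beta}\Big)^{-1/\beta},\qquad \omega_a=\Big(\frac{c_i}{c_a}\Big)^\beta,\tag{2}$$

where the sum defining $c_i$ is over the list of $i$. Thus $\sum_ks_{ak}=1$ and $\sum_a\omega_a=1$. Given a budget $b$, device $i$ bids the vector

$$y_i(q,b)=b\sum_a\omega_a s_a,$$

whose entries sum to $b$.

*3) Tit-for-tat budgets:* A device's budget is the fraction $\gamma$ of the value of its resources, and each price is the sum of the bids on that item:

$$b_i(q)=\gamma\sum_{r\in\mathcal R_i}q_r,\qquad q=\delta+\sum_i y_i\big(q,b_i(q)\big).\tag{3}$$

*4) Allocation:* At a solution of (3), route $a$ of device $i$ has the provisional rate $x_a=b_i\omega_a/c_a$. Let $\hat z_i$ be the restriction of $\sum_ax_aa$ to $\mathcal R$. Device $i$ receives

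$$z_i=e^{-\langle q,\hat z_i\rangle/b_i}\,\hat z_i.\tag{4}$$

### C. Performance Analysis

Square roots of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $|y|$ is the sum of the entries of $y$. The first lemma bounds the response of the whole network to a disturbance, with no dependence on its size.

**Lemma 1.** *Let $q=\delta+\sum_jy_j$ and $q'=\delta+\sum_jy'_j$, with nonnegative bids. Suppose that every device $j\notin S$ bids $y_j=y_j(q,b_j)$ and $y'_j=y_j(q',b'_j)$, using the same list in both cases. Then*

$$4\sigma\theta\,\|\sqrt q-\sqrt{q'}\|^2\le\sum_{j\notin S}\Big(\sqrt{b_j}-\sqrt{b'_j}\Big)^2+\sum_{j\in S}\big(|y_j|+|y'_j|\big).$$

*Proof.* See Appendix A. ∎

The number $\sqrt{b_i(q)}$ is $\sqrt\gamma$ times the norm of $\sqrt q$ restricted to $\mathcal R_i$. The triangle inequality therefore gives

$$\big\|\sqrt{b(q)}-\sqrt{b(q')}\big\|^2\le\gamma\,\|\sqrt q-\sqrt{q'}\|^2.\tag{5}$$

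The second lemma shows that a truthful device receives nearly its best choice at the posted prices.

**Lemma 2.** *At a solution of (3), we have $\sum_i\hat z_i\le1$, $\hat z_i\le\gamma$ and $\langle q,\hat z_i\rangle\le b_i$. If device $i$ reports truthfully, then*

$$u_i(v)\,e^{-\langle q,v\rangle/b_i}\le e^{3\varepsilon/8}\,u_i(z_i)\qquad\text{for all }v\in[0,\gamma]^{\mathcal R}.\tag{6}$$

*Proof.* Since $s_{ak}\le1$,

$$x_aa_kq_k=b_i\omega_as_{ak}^{1/\theta}\le b_i\omega_as_{ak}.$$

A device's use of an item, valued at its price, is thus at most its bid on that item. By (3), the total use of each item is at most 1. Applied to resources and to gates, this proves the first two claims.

Let $\Pi=\sum_rq_{(i,r)}$. Only device $i$ bids on its gates, and its bids on resources total at least $\langle q,\hat z_i\rangle$. This proves the third claim. Together with $b_i\ge\gamma$, it also gives

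$$\Pi\le M\delta_0+b_i-\langle q,\hat z_i\rangle\le(1+\varepsilon/8)\,b_i-\langle q,\hat z_i\rangle.\tag{7}$$

By the power-mean inequality and (1), every route of $i$ satisfies $c_i\le c_a\le e^{\varepsilon/8}\sum_ka_kq_k$. Route rates that attain $u_i(v)$ use at most $v_r$ of resource $r$ and at most 1 of each gate. Hence

$$c_i\,u_i(v)\le e^{\varepsilon/8}\big(\langle q,v\rangle+\Pi\big).\tag{8}$$

On the other hand,

$$u_i(\hat z_i)\ge\sum_ax_a=\frac{b_i}{c_i}\sum_a\omega_a^{1+1/\beta}\ge\frac{b_i}{c_i}K^{-1/\beta}\ge\frac{b_i}{c_i}e^{-\varepsilon/8}.\tag{9}$$

Combining (7)–(9),

$$u_i(v)\le e^{\varepsilon/4}u_i(\hat z_i)\Big(1+\frac\varepsilon8+\frac{\langle q,v\rangle-\langle q,\hat z_i\rangle}{b_i}\Big).$$

Now (6) follows from $1+x\le e^x$ and (4). ∎

**Theorem 1.** *For all reports, (3) has exactly one solution, and the allocation (4) is feasible. Under truthful reports it is $\alpha$-stable with*

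$$\alpha=\frac4\gamma=\frac{4000\,g\ln 2H}{\varepsilon^3}.$$

*Proof.* We have $|\delta|\le2M$. On the compact convex set $\{q\ge\delta:\ |q|\le3M\}$, the budgets total at most $3\gamma M\le M$. The right side of the price equation in (3) therefore maps this set continuously into itself, and Brouwer's theorem gives a solution.

For two solutions at distance $\Delta=\|\sqrt q-\sqrt{q'}\|$, Lemma 1 with $S=\emptyset$ and (5) give $4\sigma\theta\Delta^2\le\gamma\Delta^2$. Thus $\Delta=0$. Feasibility follows from Lemma 2.

Let a coalition $S$ divide its resources into bundles $v_i$. Then

$$\sum_{i\in S}\langle q,v_i\rangle\le\sum_{i\in S}b_i/\gamma,$$

so some member has $\langle q,\gamma v_i\rangle\le b_i$. Applying (6) to $\gamma v_i$ yields

$$u_i(v_i)\le\frac{e^{1+3\varepsilon/8}}{\gamma}\,u_i(z_i)\le\frac4\gamma\,u_i(z_i).\qquad∎$$

A misreport can change a device's own income as well as the prices it faces. Damping limits the first effect, and the gates limit the second.

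**Theorem 2.** *The mechanism is $(0.9\varepsilon,g)$-truthful.*

*Proof.* Fix $S$ with at most $g$ members, and fix the other reports. Unprimed quantities refer to truthful reports by $S$, and primed quantities to a joint misreport. Let $i$ be a member of $S$ with the largest budget $b_i$. Put

$$\Delta=\|\sqrt q-\sqrt{q'}\|,\qquad d_j=\sqrt{b'_j}-\sqrt{b_j}.$$

Since $b_j+b'_j\le3b_j+2d_j^2$, Lemma 1 and (5) give

$$4\sigma\theta\Delta^2\le2\sum_jd_j^2+3\sum_{j\in S}b_j\le2\gamma\Delta^2+3gb_i.$$

By (1), $\Delta^2\le gb_i/\sigma$. Consequently

$$\xi:=\Delta\sqrt{\gamma/b_i}\le\varepsilon/10,\qquad \sqrt{b'_i}\le(1+\xi)\sqrt{b_i},$$

where the second inequality uses (5).

Let $\tau=\sqrt{\langle q',\hat z'_i\rangle/b'_i}$. By Lemma 2, $\tau\le1$ and $\hat z'_i\le\gamma$. The triangle inequality for the Euclidean seminorm with weights $\hat z'_i$ gives

$$\sqrt{\langle q,\hat z'_i\rangle}\le\sqrt{\langle q',\hat z'_i\rangle}+\sqrt\gamma\,\Delta\le(\tau+2\xi)\sqrt{b_i}.$$

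Therefore

$$\frac{\langle q,\hat z'_i\rangle}{b_i}-\tau^2\le4\xi+4\xi^2\le0.44\,\varepsilon.$$

Apply (6) with $v=\hat z'_i$. The true throughput of $i$ after the misreport is

$$u_i(z'_i)=u_i(\hat z'_i)\,e^{-\tau^2}\le e^{0.44\varepsilon+3\varepsilon/8}\,u_i(z_i)\le e^{0.9\varepsilon}\,u_i(z_i).\qquad∎$$

*Remark:* The proofs do not use the fact that routes are paths. They apply to every exchange economy in which agents derive utility in the above way from activities that each combine at most $H$ goods. The case $K=1$ is the Leontief economy.

## IV. DISTRIBUTED OPERATION UNDER OUT-OF-DATE KNOWLEDGE

A device needs only the prices of its own resources and of those on its routes. It maintains its gate prices locally. Suppose that a message between a device and the owner of a resource on its routes arrives within $D\ge1$ slots. Delays may otherwise vary arbitrarily. Messages carry real numbers and a round index, and a device waits for the messages of the current round. We neglect the capacity used for signaling.

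Let $\Lambda=\ln(4MKg/\varepsilon)$ and $\lambda=\theta/(\beta+\theta)$. Let $C$ be a sufficiently large absolute constant.

> **Algorithm 1: Distributed damped tit-for-tat**
>
> Start with $q=\delta$. Repeat steps 1 and 2 a total of $\lceil C\Lambda\rceil$ times.
>
> 1. Each device sets $b_i=b_i(q)$ and makes $\omega$ uniform on its list.
> 2. Repeat the following $\lceil C\Lambda/\lambda\rceil$ times.
>    - Set $w_a=b_i\omega_a$ and reset $q=\delta$.
>    - For $\lceil C\Lambda/\sigma\rceil$ rounds, exchange prices and bids to update $q\leftarrow\delta+\sum_aw_as_a(q)$, summing over all routes of all devices.
>    - Replace $\omega_a$ by $\omega_a^{1-\lambda}c_a(q)^{-\lambda\beta}$, and normalize on each list.
>
> Finally, each device evaluates $b_i(q)$, (2) and (4) at the last prices, and multiplies its bundle by $e^{-\varepsilon/20}$.

**Theorem 3.** *For fixed reported lists, Algorithm 1 ends within*

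$$O\big(D\,\varepsilon^{-2}\ln(2H)\ln(2K)\,\Lambda^3\big)$$

*slots. Its output is feasible and does not depend on the delays. As a mechanism on reported lists it is $(\varepsilon,g)$-truthful, and under truthful reports it is $(5/\gamma)$-stable.*

*Proof.* Each round takes $O(D)$ slots, which gives the time bound. The updates depend only on the round index and the lists. Appendix B shows that the output bundle of each device lies between $e^{-\varepsilon/10}z_i$ and $z_i$, coordinatewise. The remaining claims follow from Theorems 1 and 2, since $4e^{0.1}<5$. ∎

Prices can also become outdated because devices' needs change after the computation.

**Corollary 1.** *Let $q$ solve (3) for truthful lists, and let some devices later change their lists. Suppose that each resource appears in the new lists of at most $1/\gamma$ changed devices. Each changed device selects a bundle $v\in[0,\gamma]^{\mathcal R}$, supported on its new routes, that maximizes the left side of (6) for its new list. It is assigned $e^{-\langle q,v\rangle/b_i}v$. The other devices keep their bundles. After all bundles are halved, the allocation is feasible and $(8/\gamma)$-stable for the current utilities.*

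*Proof.* Before halving, the changed devices use at most 1 of each resource, and so do the others. Inequality (6) holds for every current list at the old prices. The stability argument of Theorem 1 uses only (6) and the formula for $b_i(q)$. ∎

## V. EXACT TRUTHFULNESS UNDER BOUNDED WORKLOADS

Call the workloads *$d$-bounded* if, for every device $i$ and bundle $v$, there is a bundle $v'\le v$ with $|v'|\le d$ and $U_i(v')=U_i(v)$. This holds if $f_i$ is constant beyond some rate $A_i$ and $A_i|a|\le d$ for all its routes, counting resources only. The bound $d$ is public.

Put $\alpha=1+d(1+\ln N)$. *Serial tit-for-tat* serves the devices one at a time:

1. The next device is the unserved one that has lent the largest total share so far, with ties broken by index.
2. It takes its favorite bundle $z$ with $z\le1/\alpha$ and $|z|\le d/\alpha$ from the resources of the unserved devices, including its own.
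3. Its resources are then closed to further requests.

Here a report specifies $U_i$, and the choice in step 2 is made according to that report. Passing the turn to a lender follows the house-allocation rule of [21]. The load estimate below is the harmonic argument of [22].

**Theorem 4.** *For $d$-bounded workloads, serial tit-for-tat is feasible and $(0,N)$-truthful. Under truthful reports it is $\big(1+d(1+\ln N)\big)$-stable.*

*Proof.* Fix $n$. For $m\le n$, consider the devices served at steps $m,\dots,n$, and let $L_m$ be the average total share they have lent just before step $m$. The device served at step $m$ has lent the most among them, so removing it does not raise the average. Its choice adds at most $d/\alpha$ to the total of the others. Thus $L_1=0$ and

$$L_{m+1}\le L_m+\frac{d}{\alpha(n-m)}\qquad(m<n).$$

The $n$th device has therefore lent at most $d(1+\ln N)/\alpha$ when its turn comes. It takes at most $1/\alpha$ of each of its own resources, which are then closed. This proves feasibility.

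In any group, consider the member served first under truthful reports by the group. Its turn and its options depend only on reports from outside the group. It cannot gain from a joint misreport.

Finally, let a coalition divide its resources into bundles $v_i$. We may assume $|v_i|\le d$. When its first member $i$ is served, all the coalition's resources are open, so $v_i/\alpha$ is an option. By concavity, $i$ obtains at least $U_i(v_i)/\alpha$. ∎

## VI. CONCLUSION

When spare capacities are public and free to lend, damped tit-for-tat makes misreporting nearly useless. It also bounds the gain from secession by a factor that depends on the route size and not on the number of devices. Only route-local signaling is needed to compute it.

The results concern scaling. The constants have not been optimized, and the mechanism may leave much capacity idle. We do not know whether the factors $\log 2H$ and $\varepsilon^{-3}$ are necessary, or whether exact truthfulness is possible with a factor independent of $N$. Private capacities and costly help also remain open.

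## APPENDIX A: PROOF OF LEMMA 1

Put $t_k=q'_k/q_k$ and $\kappa_a=c_a(q')/c_a(q)$. For a device $j\notin S$, put $\kappa=c_j(q')/c_j(q)$. Definition (2) gives

$$\sum_ks_{ak}(q)\,t_k^\theta=\kappa_a^\theta,\qquad\sum_a\omega_a(q)\,\kappa_a^{-\beta}=\kappa^{-\beta}.\tag{10}$$

The power mean of order $\theta$ is at least that of order $-\beta$. Hence $\sum_ky_{jk}t_k^\theta\ge b_j\kappa^\theta$. Exchanging $q$ and $q'$ gives $\sum_ky'_{jk}t_k^{-\theta}\ge b'_j\kappa^{-\theta}$.

Consider

$$\mathcal D(q,q')=\sum_k\big[q_k(1-t_k^\theta)+q'_k(1-t_k^{-\theta})\big]=\sum_k\big(q_k^\theta-q_k'^{\,\theta}\big)\big(q_k^\sigma-q_k'^{\,\sigma}\big).\tag{11}$$

In the first expression, write the coefficients $q_k$ and $q'_k$ as sums of reserves and bids. There are three kinds of contribution.

- The reserves contribute $\sum_k\delta_k(2-t_k^\theta-t_k^{-\theta})\le0$.
- A device $j\in S$ contributes at most $|y_j|+|y'_j|$.
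- A device $j\notin S$ contributes at most $b_j+b'_j-b_j\kappa^\theta-b'_j\kappa^{-\theta}\le\big(\sqrt{b_j}-\sqrt{b'_j}\big)^2$.

For $0<x\le x'$, the Cauchy–Schwarz inequality gives the elementary Stroock–Varopoulos bound

$$(x'^{\,\theta}-x^\theta)(x'^{\,\sigma}-x^\sigma)=\sigma\theta\int_x^{x'}t^{\theta-1}dt\int_x^{x'}t^{\sigma-1}dt\ge4\sigma\theta\big(\sqrt{x'}-\sqrt x\big)^2.$$

Thus $\mathcal D(q,q')\ge4\sigma\theta\|\sqrt q-\sqrt{q'}\|^2$, which completes the proof. ∎

## APPENDIX B: ACCURACY OF ALGORITHM 1

Let

$$\mathrm{KL}(p\,\|\,p')=\sum_k\big[p_k\ln(p_k/p'_k)-p_k+p'_k\big].$$

We use the log-sum inequality and the standard bound $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed power of $e^\Lambda$, independently of $C$.

By induction, all price vectors satisfy $q\ge\delta$ and $|q|\le3M$, and the budgets total at most $M$. For such vectors,

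$$|\ln(q_k/q'_k)|\le2\,\|\sqrt q-\sqrt{q'}\|/\sqrt{\delta_0}.\tag{12}$$

Let $P(w)$ solve $q=\delta+\sum_aw_as_a(q)$. Let $Q(b)$ solve $q=\delta+\sum_iy_i(q,b_i)$ for fixed budgets $b$. Both exist by Brouwer's theorem and are unique by Lemma 1. For $P$, regard each route as a separate device.

*1) Price updates.* Let $q^\circ=P(w^\circ)$ and $s^\circ=s(q^\circ)$. For positive $w$ and $q$, put

$$q^+=\delta+\sum_aw_as_a(q),\qquad t_k=q_k/q^\circ_k,\qquad \kappa_a=c_a(q)/c_a(q^\circ).$$

Then $s_{ak}(q)=s^\circ_{ak}(t_k/\kappa_a)^\theta$. By (10) and the power-mean inequality,

$$\ln\kappa_a\le\kappa_a-1\le\sum_ks^\circ_{ak}(t_k-1).$$

The log-sum inequality now gives

$$\begin{aligned}\mathrm{KL}(q^\circ\|q^+)&\le\mathrm{KL}(w^\circ\|w)+\theta\sum_{a,k}w^\circ_as^\circ_{ak}(\ln\kappa_a-\ln t_k)\\&\le\mathrm{KL}(w^\circ\|w)+\theta\sum_kq^\circ_k(t_k-1-\ln t_k)\\&=\mathrm{KL}(w^\circ\|w)+\theta\,\mathrm{KL}(q^\circ\|q).\end{aligned}$$

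With $w=w^\circ$, each round contracts the divergence by the factor $1-\sigma$. By (12), the innermost loop returns $P(w)$ up to coordinatewise factors $e^{\pm\zeta}$, where $\zeta\le\mathrm{poly}\cdot e^{-C\Lambda/2}$. Taking instead $q=q^+=P(w)$ gives

$$\mathrm{KL}\big(P(w^\circ)\,\|\,P(w)\big)\le\mathrm{KL}(w^\circ\|w)/\sigma.\tag{13}$$

*2) Route updates.* Fix $b$. Let $q^\circ=Q(b)$, $\omega^\circ=\omega(q^\circ)$ and $w^\circ_a=b_i\omega^\circ_a$, so that $q^\circ=P(w^\circ)$. First suppose that the update uses the exact prices $q=P(w)$, and define $t$ and $\kappa_a$ as above.

Since $\lambda\beta=(1-\lambda)\theta$, the new fractions are

$$\omega^+_a=Z^{-1}(\omega^\circ_a)^\lambda\big(\omega_a\kappa_a^{-\theta}\big)^{1-\lambda}.$$

Hölder's inequality gives $Z\le\big(\sum_a\omega_a\kappa_a^{-\theta}\big)^{1-\lambda}$. Using $\ln x\le x-1$, we obtain for each device

$$\mathrm{KL}(\omega^\circ\|\omega^+)\le(1-\lambda)\Big[\mathrm{KL}(\omega^\circ\|\omega)+\sum_a\omega^\circ_a(\kappa_a^\theta-1)+\sum_a\omega_a(\kappa_a^{-\theta}-1)\Big].$$

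Multiply by $b_i$ and sum over devices. By (10) and (11), the last two sums become

$$\sum_k\big[(q^\circ_k-\delta_k)(t_k^\theta-1)+(q_k-\delta_k)(t_k^{-\theta}-1)\big]\le-\mathcal D(q^\circ,q)\le0.$$

Inexact prices change each $\omega_a^+$ by a factor within $e^{\pm2\zeta}$, because $\lambda\beta\le1$. The actual update therefore satisfies

$$\mathrm{KL}(w^\circ\|w^+)\le(1-\lambda)\,\mathrm{KL}(w^\circ\|w)+2\zeta M.$$

The initial divergence is at most $M\ln K$. By (13), step 2 of the algorithm ends with prices satisfying

$$\big\|\sqrt q-\sqrt{Q(b)}\big\|\le\mathrm{poly}\cdot e^{-C\Lambda/4}.$$

*3) Budget updates.* By Lemma 1 and (5), the map $q\mapsto Q(b(q))$ contracts the distance $\|\sqrt q-\sqrt{q'}\|$ by the factor $\sqrt{\gamma/(4\sigma\theta)}\le1/2$. Its fixed point is the solution of (3). By (12), the final prices agree with that solution up to factors $e^{\pm\zeta'}$, where $\zeta'\le\mathrm{poly}\cdot e^{-C\Lambda/4}$.

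*4) Bundles.* Choose $C$ so that $(6\beta+10)\zeta'\le\varepsilon/20$. The quantities $b_i$, $c_a$ and $c_i$ are monotone and homogeneous of degree one in $q$. Each rate $x_a$ is therefore correct up to a factor $e^{\pm(2\beta+2)\zeta'}$.

The exponent $\langle q,\hat z_i\rangle/b_i$ is correct up to a factor $e^{\pm(2\beta+4)\zeta'}$. Its exact value is at most 1, so its additive error is at most $2(2\beta+4)\zeta'$. The bundle (4) is thus correct up to a factor $e^{\pm\varepsilon/20}$. After the final scaling it lies between $e^{-\varepsilon/10}z_i$ and $z_i$. ∎
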